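# The Price of Approximate Solvers in Optimistic Linear Support

Claude

*Autonomous unpublished manuscript*

## Abstract

*Approximate optimistic linear support* (AOLS) turns an ε-approximate single-objective planner into a method that finds an ε-optimal plan for every linear weighting of d objectives. It is known to terminate, but its original analysis does not say how quickly it approaches this quality. We determine that rate for the priority rule of its published pseudocode, with d fixed, values normalised and ε ≤ 1/2. In the worst case, AOLS needs $\Theta(\sqrt{\epsilon+\delta}\,\delta^{-d/2})$ planner calls to reach error ε + δ, under every deterministic tie-breaking rule. The optimal number of calls is $\Theta(\delta^{-(d-1)/2})$. Thus AOLS is optimal with an exact planner, but any fixed ε > 0 raises its exponent as much as an additional objective would. For two objectives, the lower bound holds for every rule that selects among the corner weights, and the loss is quadratic for fixed ε.

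## 1 Introduction

A road authority that schedules maintenance must trade costs against traffic delays, often before it knows how to weigh the two. Such problems can be modelled as *multi-objective Markov decision processes* (MOMDPs). If the objectives are weighted linearly, the decision makers need a *convex coverage set* (CCS), which contains an optimal policy for every weight.

*Optimistic linear support* (OLS) (Roijers, Whiteson, and Oliehoek 2014) finds a CCS by calling an exact single-objective solver at the *corner weights* of its current solution set. Because exact planning is often infeasible, Roijers et al. (2014) introduced *approximate OLS* (AOLS), which uses an ε-approximate solver and ends with an ε-CCS after finitely many calls. Each call is expensive, so AOLS is also meant to be stopped early. We therefore ask how many calls it needs to come within δ of its final guarantee, and how many of them can be saved.

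One might expect the solver's error to affect only the quality that AOLS converges to. We show that it also changes the rate of convergence. For a fixed number d of objectives, normalised values and ε ≤ 1/2, AOLS with its published priority rule needs

$$\Theta\Big(\delta^{-(d-1)/2}\sqrt{1+\epsilon/\delta}\Big)$$

calls in the worst case. This is our main result. The lower bound concerns the true error of the solution set, so a better stopping criterion does not help. It uses a solver that returns good policies with exaggerated trade-offs, each of which moves a corner weight only slightly.

We then examine how this cost can be avoided. For two objectives, no other priority over the corner weights avoids it. If other weights may be used, the factor $\sqrt{1+\epsilon/\delta}$ can be removed for every fixed d. A method that obtains its policies from the solver can gain no more than that.

## 2 Background

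In this section we describe the setting and AOLS, and recall a lower bound that applies to all methods. Throughout, $d\ge2$, $0\le\epsilon\le1/2$ and $0<\delta\le1/4$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $d$.

### 2.1 MOMDPs and Coverage Sets

Each policy of an MOMDP has a value vector $v\in\mathbb R^d$. Weights lie in the simplex $\mathcal W=\{w\ge0:\sum_iw_i=1\}$, whose vertices are called *extrema*. We identify $v$ with the affine function $w\mapsto w\cdot v$ on $\mathcal W$. Any finite set of affine functions is realised by a one-step MOMDP with one action per function. Gradients, interiors and volumes are taken within the affine hull of $\mathcal W$, or of the face under discussion.

Let $V^*(w)$ be the optimal scalarised value, and $V_S(w)=\max_{v\in S}w\cdot v$. A set $S$ of value vectors is an *α-CCS* if $V_S\ge(1-\alpha)V^*$ on $\mathcal W$.

**Definition 1.** *An* ε-approximate solver *maps each weight $w$ to the value vector $v$ of a policy with $w\cdot v\ge(1-\epsilon)V^*(w)$.*

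As in AOLS, policy evaluation is exact. We call an MOMDP *normalised* if its value vectors lie in $[0,1]^d$ and the optimum of each objective is at least $1/4$. Then $V^*\ge1/(4d)$. Non-negative objectives that are not identically zero can be rescaled to this form.

### 2.2 Approximate Optimistic Linear Support

Suppose that calls at $w_1,w_2,\dots$ have returned affine functions $a_1,a_2,\dots$, and put $y_i=a_i(w_i)$. AOLS begins with the $d$ extrema. After these calls, define

$$L=\max_i a_i,\qquad U(w)=\max\{w\cdot v: w_i\cdot v\le y_i\ \ \forall i\},\qquad \Gamma=\max_{\mathcal W}\,(U-L).$$

Here $L=V_S$, and $U$ is the largest convex function with $U(w_i)\le y_i$ for all $i$. Over time $L$ increases, while $U$ and the *gap* $\Gamma$ decrease. Since $(1-\epsilon)V^*$ is convex,

$$(1-\epsilon)V^*\le U\le L+\Gamma.\tag{1}$$

The *corner weights* are the weights of the vertices of the epigraph of $L$. The function $U-L$ is convex on each linear piece of $L$, so it attains its maximum at a corner weight.

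Algorithm 2 of Roijers et al. (2014) gives each corner weight the priority $U+\epsilon-L$. Hence AOLS calls the solver at a corner weight maximising $U-L$, and stops when $\Gamma\le0$. This is the algorithm we analyse. Priorities are recomputed after every call, and ties are broken by any deterministic rule that depends on the calls and answers so far.

**Lemma 1.** *Suppose $w$ maximises $U-L$ and lies in the relative interior of a face. On that face, every subgradient of $U$ at $w$ is a convex combination of the gradients of those $a_i$ with $a_i(w)=L(w)$.*

*Proof.* For such a subgradient $g$ we have $L(u)\ge U(u)-\Gamma\ge L(w)+g\cdot(u-w)$. So $g$ is a subgradient of $L=\max_ia_i$. □

### 2.3 A Bound for All Methods

Our examples use the paraboloid $q(u)=|u|^2$, its tangents $f_c$, and a rescaling $T$:

$$f_c(u)=q(u)-|u-c|^2,\qquad T(y)=(y+12)/32.$$

For $c,u\in\mathcal W$ we have $f_c(u)\in[-2,1]$. The following is the standard lower bound for polyhedral approximation (cf. Dudley 1974), stated for our setting.

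**Proposition 1.** *There are a normalised MOMDP and an ε-approximate solver for which every (ε+δ)-CCS consisting of solver answers has $\Omega(\delta^{-(d-1)/2})$ elements.*

*Proof.* Choose a set $C\subset\mathcal W$ of that size with pairwise distances at least $6\sqrt\delta$. Take the actions $Tf_c$ and $Tf_c/(1-\epsilon)$ for $c\in C$. At $w$, the solver returns $Tf_c$ for a nearest $c$. If $Tf_c\notin S$, then $V_S(c)\le(1-\epsilon)V^*(c)-36\delta/32<(1-\epsilon-\delta)V^*(c)$. □

## 3 The Number of Calls Made by AOLS

**Theorem 1.** *Fix $d$ and a deterministic tie-breaking rule. Over normalised MOMDPs and ε-approximate solvers, the worst-case number of calls that AOLS makes until it holds an (ε+δ)-CCS is $\Theta(\sqrt{\epsilon+\delta}\,\delta^{-d/2})$.*

We prove the upper bound first, because the construction for the lower bound uses it.

### 3.1 Upper Bound

With an exact solver, every answer is tangent to $V^*$. An approximate answer need not be tangent to any fixed convex function. The next lemma limits how long a sequence of such answers can be.

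**Lemma 2.** *Let $\Sigma$ be a face of $\mathcal W$ of dimension $m\ge1$, and let $F$ be a maximum of finitely many affine functions on $\Sigma$ with gradients of norm $O(1)$. Let $0<\gamma\le\min(\beta,1)$. Suppose that points $w_1,\dots,w_n\in\Sigma$ and vectors $h_i$ of norm $O(1)$ satisfy*

$$F(w_j)\ge F(w_i)+h_i\cdot(w_j-w_i)+\gamma\quad\text{for all } j>i,$$

$$F(u)\ge F(w_i)+h_i\cdot(u-w_i)-\beta\quad\text{for all } u\in\Sigma.$$

*Then $n=O(\sqrt\beta\,\gamma^{-(m+1)/2})$.*

*Proof.* We assign disjoint subsets of $\mathbb R^{m+1}$ to the indices and compare volumes. Identify the affine hull of $\Sigma$ with $\mathbb R^m$, and put

$$P(u,z)=F(u)+\tfrac12|z-u|^2,\qquad D_i(z)=P(w_i,z)-\min_{u\in\Sigma}P(u,z)\ge0.$$

If $z=w_i+h+e$, completing the square gives

$$P(u,z)-P(w_i,z)\ge\big[F(u)-F(w_i)-h\cdot(u-w_i)\big]-\tfrac12|e|^2.\tag{2}$$

Let $g_i$ be the gradient of a piece of $F$ that is active at $w_i$, and let $b_i=|h_i-g_i|+\sqrt\gamma$. The tube

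$$Z_i=\big\{w_i+(1-\lambda)g_i+\lambda h_i+e:\ \tfrac12\le\lambda\le1,\ |e|^2\le\gamma/2\big\}$$

has volume $\Omega(b_i\gamma^{(m-1)/2})$. For $z\in Z_i$, apply (2) with $h=(1-\lambda)g_i+\lambda h_i$. The bracket is at least $-\beta$ for all $u$, and at least $\gamma/2$ for $u=w_j$ with $j>i$. Therefore

$$D_i(z)\le\beta+\gamma/4,\qquad D_j(z)\ge D_i(z)+\gamma/4\quad(j>i).\tag{3}$$

If we instead apply (2) with $h=g_i$, the bracket is non-negative. This gives $D_i(z)\le\frac12|z-w_i-g_i|^2\le b_i^2/2$.

Now define

$$A_i=\{(z,\sigma):\ z\in Z_i,\ \sigma\ge0,\ D_i(z)\le\sigma^2<D_i(z)+\gamma/4\}.$$

By (3), these sets are pairwise disjoint and lie in a common region of volume $O(\sqrt\beta)$. The interval of $A_i$ above $z\in Z_i$ has length at least $\gamma/\big(8\sqrt{D_i(z)+\gamma/4}\big)\ge\gamma/(8b_i)$. Hence each $A_i$ has volume $\Omega(\gamma^{(m+1)/2})$, and the bound follows. □

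**Theorem 2.** *If all value vectors lie in $[0,1]^d$ and the solver is ε-approximate, AOLS reaches $\Gamma\le\delta$ within $O(\sqrt{\epsilon+\delta}\,\delta^{-d/2})$ calls.*

*Proof.* After the extrema, $\Gamma\le1$. For $\eta=1,\frac78,(\frac78)^2,\dots$, let *phase* η consist of the calls made while $7\eta/8<\Gamma\le\eta$. Let $F$ be the function $L$ at the start of the phase, and let $U_i,L_i$ be the functions just before call $i$. During the phase $U_i\le F+\eta$ and $L_i\ge F$, so

$$U_i(w_i)>F(w_i)+7\eta/8,\qquad L_i(w_i)<F(w_i)+\eta/8.\tag{4}$$

No weight is used twice, since $U\le L$ at a used weight. It therefore suffices to count the calls in the relative interior of one face, of dimension $m$ with $1\le m\le d-1$. Call $i$ is *low* if $y_i\le F(w_i)+\eta/2$, and *high* otherwise.

*Low calls.* Let $g_i$ be a subgradient of $U_i$ at $w_i$. By Lemma 1, $|g_i|\le\sqrt d$. For low calls $i<j$, (4) gives

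$$F(w_i)+\eta/2\ge U_j(w_i)\ge F(w_j)+7\eta/8+g_j\cdot(w_i-w_j),$$

$$F(w_j)+\eta\ge U_i(w_j)\ge F(w_i)+7\eta/8+g_i\cdot(w_j-w_i).$$

Adding these yields $(g_i-g_j)\cdot(w_i-w_j)\ge\eta/4$, and thus $|(w_i+g_i)-(w_j+g_j)|^2\ge\eta$. The points $w_i+g_i$ lie in a bounded set, so there are $O(\eta^{-m/2})$ low calls.

*High calls.* Let $h_i$ be the gradient of $a_i$. For high calls $i<j$, (4) gives

$$F(w_j)+\eta/8>a_i(w_j)>F(w_i)+\eta/2+h_i\cdot(w_j-w_i).$$

By (1) we also have $a_i\le V^*\le U_i+\epsilon\le F+\eta+\epsilon$. Lemma 2 therefore applies with $\gamma=3\eta/8$ and $\beta=\epsilon+\eta$.

The phase thus has $O(\sqrt\epsilon\,\eta^{-d/2}+\eta^{-(d-1)/2})$ calls. Summing these geometric series over $\eta>\delta$ proves the theorem. □

### 3.2 A Solver that Exaggerates Trade-offs

Let $C\subset\mathcal W$ be a finite set of *centres* such that every weight is within $\sqrt\epsilon$ of $C$, and let $0<\tau\le1/4$. For each $w$, fix a nearest centre $c(w)$. Writing $c=c(w)$ and $x=w-c$, define the answer at $w$ by

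$$\ell_w(c+z)=f_c(c+z)+x\cdot z-(1-\tau)|x|^2.\tag{5}$$

In particular, $\ell_c=f_c$ for $c\in C$. The value $\ell_w(w)=f_c(w)+\tau|x|^2$ equals $\psi(w)$, where $\psi$ is the convex function

$$\psi=(1-\tau)\max_{c\in C}f_c+\tau q.$$

Relative to $f_c$, the tangent to $\psi$ at $w$ has slope $2\tau x$, whereas $\ell_w$ has slope $x$. For small $\tau$ the answer is thus far too steep. Completing the square in (5) gives

$$\ell_w=f_{(c+w)/2}-(3/4-\tau)|x|^2\le f_{(c+w)/2}\le q.\tag{6}$$

The next lemma shows that these are legitimate answers in a finite MOMDP.

**Lemma 3.** *For any finite sets $W,W'\subset\mathcal W$ with $W\neq\emptyset$, there are a normalised MOMDP with $1/4\le V^*\le T\psi/(1-\epsilon)$ and an ε-approximate solver that returns $T\ell_w$ at every $w\in W$, with the following property. If $V_S(u)<T\psi(u)-\delta$ for some $u\in W'$, then $S$ is not an (ε+δ)-CCS.*

*Proof.* Take the actions $T\ell_w$ for $w\in W$. For each $u\in W'$, add the action $Tt_u/(1-\epsilon)$, where $t_u=(1-\tau)f_{c(u)}+\tau f_u$ is tangent to $\psi$ at $u$. The functions $\ell_w$ and $t_u$ take values in $[-4,1]$, so all action values lie in $[1/4,13/16]$.

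Since $q-\psi\le\epsilon$ and $Tq\ge3/8$, (6) gives $(1-\epsilon)T\ell_w\le(1-\epsilon)Tq\le T\psi$. Hence $(1-\epsilon)V^*\le T\psi$, with equality on $W'$. So $T\ell_w$ is a valid answer at $w$. Outside $W$, let the solver be exact. For $u\in W'$ we have $T\psi(u)-\delta\le(1-\epsilon-\delta)V^*(u)$, which is the stated property. □

The map $T$ changes neither the corner weights nor the maximisers of $U-L$. When analysing these answers we therefore work with unscaled values, although the algorithm receives the scaled ones. We say that a run has *finished* once $\psi-L\le32\delta$ everywhere.

### 3.3 Lower Bound

**Theorem 3.** *For each $d$ there is a $\kappa>0$ such that, for $\delta\le\kappa\epsilon$ and every deterministic tie-breaking rule, there are a normalised MOMDP and an ε-approximate solver with the following properties.*

*(a) AOLS makes $\Omega(\sqrt\epsilon\,\delta^{-d/2})$ calls before it holds an (ε+δ)-CCS.*

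*(b) The answers of the same solver at a certain set of $O(\epsilon^{-(d-1)/2})$ weights form an (ε+δ)-CCS.*

In the proof, AOLS first chooses the centres itself. Around each centre $c$ lies a *floor*, the region where $L=f_c$, which must shrink before the run can finish. We show that the priority rule keeps the floor almost perfectly round, so that AOLS removes it in thin layers, one small cap at a time.

*Proof.* Let $r_0$ be a quarter of the inradius of $\mathcal W$, and put

$$r=r_0\sqrt\epsilon,\qquad s=r/32,\qquad\tau=64\delta/s^2.$$

Choose $\kappa$ so that $\tau\le1/108$.

**Step 1: the centres.** Answer each call $w$ with $f_w$ until $\Gamma\le r^2$, and let $C$ be the set of weights used. Every finite part of this run is a run with an exact solver on the MOMDP formed by its answers. So by Theorem 2 this stage ends, and $|C|=O(r^{-(d-1)})$. At its end $U\ge q$ and $L=q-\operatorname{dist}(\cdot,C)^2$, so every weight is within $r$ of $C$.

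Consider a call of this stage at an interior weight $w$, whose nearest earlier weight $c$ is at distance $D$. By Lemma 1, a subgradient of $U$ at $w$ acts as $z\mapsto2\bar c\cdot z$, where $\bar c$ is a convex combination of nearest earlier weights. Hence $q(c)\ge U(w)+2\bar c\cdot(c-w)$, which rearranges to

$$U(w)-q(w)\le D^2+2(w-\bar c)\cdot(c-w)\le3D^2.$$

As $q(w)-L(w)=D^2$, we get $r^2<\Gamma\le4D^2$, that is, $D>r/2$.

Call a centre *deep* if its distance to the boundary of $\mathcal W$ exceeds $r$. By the above, a deep centre is more than $r/2$ from every other centre. The balls of radius $r$ around the deep centres cover all weights farther than $2r$ from the boundary. So there are $\Omega(r^{-(d-1)})$ deep centres.

From now on, answer each call $w$ with $\ell_w$. The earlier answers also have this form, so $y_i=\psi(w_i)$ for all $i$, and $U\ge\psi$. In particular, AOLS does not stop before the run has finished.

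**Step 2: the neighbourhood of a deep centre.** Fix a deep centre $c$, and let $B$ be the open ball of radius $4s=r/8$ around it. All points of $B$ have $c$ as their nearest centre.

If $c(w)=c'\ne c$, then $(c'+w)/2$ is at least as close to $c'$ as to $c$, so it is more than $r/4$ from $c$. By (6), $\ell_w<f_c$ on $B$. Answers belonging to other centres therefore play no role in $L$ on $B$.

Let $X$ be the current set of offsets $w-c\ne0$ of calls with $c(w)=c$. Put $\hat U(z)=(U-f_c)(c+z)$ and $\hat L(z)=(L-f_c)(c+z)$. For $|z|<4s$,

$$\hat L(z)=\max\big(\{0\}\cup\{x\cdot z-(1-\tau)|x|^2:x\in X\}\big),\qquad\hat U(z)\ge\tau|z|^2.\tag{7}$$

Moreover, $\hat U$ is convex and $\hat U(x)\le\tau|x|^2$ for all $x\in X$.

Let $\rho$ be the minimum of $4s$ and the norms of the elements of $X$. By (7), the floor $\{z:|z|<4s,\ \hat L(z)=0\}$ contains the closed ball of radius $(1-\tau)\rho$. If $\rho\ge s$, then at distance $(1-\tau)s$ from $c$ we have $\psi-L=\tau(1-\tau)^2s^2>32\delta$. So finishing requires $\rho<s$.

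**Step 3: the floor stays round.** A *record* is a call at $c+z$, after Step 1, with $|z|<\rho$. We consider the state just before a record.

At an interior corner weight, at least two distinct pieces of $L$ are active. So some $x\in X$ attains the maximum in (7). Every such *active* $x$ satisfies $x\cdot z\ge(1-\tau)|x|^2$ and $|x|\ge\rho>|z|$. Consequently

$$|z|\ge(1-\tau)|x|\ge(1-\tau)\rho,\qquad x\cdot z\ge(1-\tau)|z|^2.\tag{8}$$

Let $p$ be a subgradient of $\hat U$ at $z$. By Lemma 1, $p=\mu\bar x$, where $0\le\mu\le1$ and $\bar x$ is a convex combination of active offsets. By (8) and convexity,

$$(1-\tau)|z|\le|\bar x|\le\frac{|z|}{1-\tau},\qquad\hat U(\bar x)\le\frac{\tau|z|^2}{(1-\tau)^2}.$$

Since $p$ is a non-negative multiple of $\bar x$, we have $p\cdot(z-\bar x)\le|p|(|z|-|\bar x|)\le\tau|p||z|$. The call maximises $U-L$, so

$$\Gamma\le\hat U(z)\le\hat U(\bar x)+p\cdot(z-\bar x)\le(1+3\tau)\tau|z|^2+\tau|p||z|.\tag{9}$$

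We use (9) twice. At the first record, $\rho=4s$, and $|p|\le|z|/(1-\tau)$ gives $\Gamma\le3\tau|z|^2\le48\tau s^2$. The floor then contains the ball of radius $3s$, so $0\le\hat U\le48\tau s^2$ on that ball. This remains true afterwards, because $U$ only decreases and stays above $\psi$.

At a later record with $s\le|z|\le2s$, moving a distance $s$ from $z$ in the direction of $p$ raises $\hat U$ by at least $s|p|$. Hence $|p|\le48\tau s\le48\tau|z|$, and (9) improves to $\Gamma\le(1+51\tau)\tau|z|^2$. Every floor point $z'$ satisfies $\tau|z'|^2\le\hat U(z')\le\Gamma$. Thus, just before such a record,

$$|z'|\le(1+26\tau)|z|\quad\text{for every floor point }z'.\tag{10}$$

**Step 4: counting caps.** Suppose that the run finishes. Put $J=\lfloor1/(108\tau)\rfloor$ and $\rho_j=2s(1-\tau)^{27j}$ for $0\le j\le J$. Then $\rho_j\ge3s/2$.

Let $t_j$ be the time of the first call that makes $\rho<\rho_j$, which exists by Step 2. This call is a record. By (8), its offset has norm in $[(1-\tau)\rho_j,\rho_j)\subset[s,2s]$. In particular it is not the first record, and $t_j<t_{j+1}$.

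For $j<J$, consider the sphere of radius $(1-\tau)\rho_j$. Just before $t_j$ it lies in the floor. Just before $t_{j+1}$ it is disjoint from the floor, by (10) and the inequality $(1+26\tau)(1-\tau)^{26}<1$.

So each point $z$ of the sphere satisfies $x\cdot z>(1-\tau)|x|^2$ for the offset $x$ of some call made at a time in $[t_j,t_{j+1})$. Such an offset has $|x|\ge\rho_{j+1}$, and therefore

$$\frac{x\cdot z}{|x||z|}>\frac{\rho_{j+1}}{\rho_j}\ge1-27\tau.$$

Each of these calls thus removes a cap of angular radius $O(\sqrt\tau)$ from a sphere of dimension $d-2$. Covering the sphere takes $\Omega(\tau^{-(d-2)/2})$ calls. For $d=2$, this says only that at least one call is needed.

Summing over $j$ gives $\Omega(\tau^{-d/2})$ calls with $c(w)=c$. Summing over the deep centres, the run cannot finish in fewer than

$$M=\Omega\big(r^{-(d-1)}(r^2/\delta)^{d/2}\big)=\Omega\big(\sqrt\epsilon\,\delta^{-d/2}\big)$$

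calls.

**Step 5: the instance.** Let $N$ consist of $C$ and, for each $c\in C$, an $s/16$-net of $\{w:c(w)=c\}$ chosen inside that set. Each net needs $O(1)$ points, so $|N|=O(\epsilon^{-(d-1)/2})$.

Apply Lemma 3, where $W$ consists of $N$ and the first $M-1$ calls, and $W'$ consists of a weight at which $\psi-L>32\delta$ after these calls. On the resulting instance AOLS makes the same first $M-1$ calls, which proves (a).

For (b), take any weight $c+z$ with nearest centre $c$, so that $\psi-f_c=\tau|z|^2$ there. If $|z|\le s/4$, this is at most $4\delta$. Otherwise, $c$ is the unique nearest centre of $c+z/2$. So there is a $w\in N$ with $c(w)=c$ and offset $x=z/2+e$, where $|e|\le|z|/4$. Then

$$(\ell_w-f_c)(c+z)\ge x\cdot z-|x|^2=|z|^2/4-|e|^2\ge\tau|z|^2.$$

The answers on $N$ thus give $V_S\ge T\psi-\delta/8\ge(1-\epsilon-\delta)V^*$. □

*Proof of Theorem 1.* By (1), $S$ is an (ε+δ)-CCS once $\Gamma\le\delta/(4d)$, so Theorem 2 gives the upper bound. The lower bound is Theorem 3 if $\delta\le\kappa\epsilon$, and Proposition 1 otherwise. □

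By part (b), the hard instances are not hard because they need many policies. On them, AOLS makes $\Omega((\epsilon/\delta)^{d/2})$ times as many calls as the best choice of weights in hindsight.

## 4 Other Ways to Select Weights

We now ask whether a different choice of weights removes the factor $\sqrt{1+\epsilon/\delta}$.

### 4.1 Other Priorities

Roijers et al. (2014) select corner weights at random when ε is unknown, and they suggest using a prior over weights to guide the selection. For two objectives, neither can improve the worst case.

A *corner method* calls the solver at the extrema and then only at corner weights of its current set, selected in any way. It keeps each answer, except that it may reject one that improves the value at the queried weight by at most $2\delta$.

**Theorem 4.** *For $d=2$, there are a normalised MOMDP and an ε-approximate solver on which every execution of every corner method makes $\Omega(\sqrt{\epsilon+\delta}/\delta)$ calls before it holds an (ε+δ)-CCS.*

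*Proof.* By Proposition 1, we may assume that $\delta/\epsilon$ is below a small constant. View $\mathcal W$ as an interval. Let $C$ divide it into $2^j$ equal parts of length $r\in(\sqrt\epsilon/2,\sqrt\epsilon]$, endpoints included. Use the answers (5) with $\tau=4096\,\delta/r^2\le1/4$.

By (6), an answer at a weight on one side of a centre $c$ is at most $f_c$ on the other side. Suppose that two queried centres are not neighbours in $C$ and have no call between them. Then the only corner weight between them is their midpoint. By induction this midpoint is in $C$, and its answer is kept, since the scaled improvement is at least $r^2/32>2\delta$. Hence calls outside $C$ occur only between neighbouring centres whose answers have both been kept.

Fix neighbours $c$ and $c+r$. Let $\rho$ be the minimum of $r/4$ and the distances from $c$ to the calls in $(c,c+r)$. On $[c,c+(1-\tau)\rho]$, every answer so far is at most $f_c$:

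- For $w\le c$, we have just seen this.
- For $w>c$ with $c(w)=c$, it follows from (5).
- For $c(w)\ge c+r$, it follows from (6), because $(c(w)+w)/2\ge c+3r/4$.

So a call in $(c,c+r)$ is at distance at least $(1-\tau)\rho$ from $c$, and multiplies $\rho$ by at least $1-\tau$. While $\rho\ge r/8$, the weight $c+(1-\tau)r/8$ has $\psi-L\ge\tau(1-\tau)^2r^2/64>32\delta$. Finishing therefore requires at least $1/(2\tau)$ calls in each of the $\sqrt2/r$ intervals, or $M=\Omega(\sqrt\epsilon/\delta)$ in total.

Each step offers finitely many choices, so there are finitely many executions with fewer than $M$ calls. Apply Lemma 3, where $W$ contains all their calls and $W'$ contains, for each of them, a weight with $\psi-L>32\delta$. □

### 4.2 Leaving the Corner Weights

To complete the comparison, we show that the bound of Proposition 1 is attainable with every solver. The extra calls are therefore caused by the choice of weights.

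Let $Q=\{x\in[0,1]^d:w_i\cdot x\le y_i\ \forall i\}$. This set contains $(1-\epsilon)v$ for every value vector $v$. At accuracy $\eta$, call $x\in Q$ *open* if its coordinates are multiples of $\eta/8$ and $\max_{\mathcal W}(x-L)\ge3\eta/4$. Its *region* is the polytope $R_x=\{w\in\mathcal W:x(w)-L(w)\ge\eta/2\}$.

**Algorithm 1:** `centroidSupport`(solver, δ)

```
1  call the solver at any weight;  η ← 1
2  while η > δ/(4d) do
3      while some x is open do
4          choose an open x whose region has the largest volume
5          call the solver at the centroid of that region
6      η ← 7η/8
7  return all answers
```

**Proposition 2.** *On a normalised MOMDP with an ε-approximate solver, Algorithm 1 returns an (ε+δ)-CCS after $O(\delta^{-(d-1)/2})$ calls.*

*Proof.* The invariant is that $x\le L+\eta$ for all $x\in Q$. It holds initially. Line 6 preserves it, because rounding $x\in Q$ down to the grid stays in $Q$ and loses at most $\eta/8$. The invariant implies that the output is an (ε+δ)-CCS.

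Put $k=d-1$ and fix $\eta$. Let $A$ be the union of the regions of the open vectors, and let $\nu$ be the largest volume of such a region. The set $A$ only shrinks.

*Each call removes volume $\Omega(\nu)$ from $A$.* Let $w$ be the centroid of $R_x$, let $a$ be the answer, and let $y=a(w)$. Consider the points $u=\frac34w+\frac14u'$ with $u'\in R_x$ and $(a-x)(u)\ge(a-x)(w)$. A half-space containing the centroid of a convex body contains at least $1/e$ of its volume (Grünbaum 1960). So these points form a subset of $R_x$ of volume at least $4^{-k}\nu/e$. For any $x'$ that is in $Q$ after the call, the invariant gives

$$x'(u)\le\tfrac34y+\tfrac14x(u')+\tfrac\eta8,\qquad\tfrac34a(u)+\tfrac14L(u)\ge\tfrac34y+\tfrac14x(u')-\tfrac\eta4.$$

Thus $x'(u)-\max(a(u),L(u))\le3\eta/8$, and $u$ leaves $A$.

*The volume of $A$ is $O(\nu^2/\eta^k)$.* For open $x$, let $G_x$ be the set of slopes $\nabla x+h$ with $|h\cdot(u-u')|\le\eta/8$ for all $u,u'\in R_x$. A convex body in $\mathbb R^k$ lies between an ellipsoid and its $k$-fold dilate (John 1948), so $G_x$ has volume $\Omega(\eta^k/\nu)$.

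Let $w^*$ maximise $x-L$. Since $x-L$ is concave and at least $-1$, the region $R_x$ contains $w^*+\frac\eta8(\mathcal W-w^*)$. Hence all the sets $G_x$ lie in one ball of radius $O(1)$.

Put $\chi=(L-x)-(L-x)(w^*)$. Then $R_x=\{\chi\le\theta\}$ for some $\theta\in[\eta/4,\eta/2]$. By convexity, every weight $u$ lies in $w^*+\max(1,4\chi(u)/\eta)(R_x-w^*)$. For $g\in G_x$ and $\phi_g(u)=L(u)-g\cdot u$, it follows that

$$\phi_g(u)-\phi_g(w^*)\ge\chi(u)/2-\eta/8\ \text{ on }\mathcal W,\qquad\phi_g(u)-\phi_g(w^*)\le5\eta/8\ \text{ on }R_x.$$

So the set $N_g=\{\phi_g\le\min\phi_g+3\eta/4\}$, which does not depend on $x$, satisfies $R_x\subset N_g\subset w^*+7(R_x-w^*)$.

Now consider the union of the sets $R_x\times G_x$ over all open $x$. Its fibre over each weight in $A$ has volume $\Omega(\eta^k/\nu)$. Its fibre over each slope has volume at most $7^k\nu$. Fubini's theorem gives $\operatorname{vol}(A)\,\eta^k/\nu=O(\nu)$, as claimed.

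By the two claims, each call lowers $\sqrt{\operatorname{vol}A}$ by $\Omega(\eta^{k/2})$. The inner loop thus makes $O(\eta^{-k/2})$ calls, and the sum over $\eta$ is geometric. □

## 5 Related Work

OLS and AOLS descend from the linear support algorithm of Cheng (1988). For exact solvers, convergence rates of similar methods are well studied. Rote (1992) proves the rate $O(\delta^{-1/2})$ for sandwich algorithms in one variable. Kamenev (1992) analyses adaptive polyhedral approximation in higher dimensions, and Lammel and Küfer (2023) obtain the optimal rate for multi-objective sandwich algorithms under regularity assumptions. The exponent $(d-1)/2$ is due to Dudley (1974) and Bronshteyn and Ivanov (1975). Our count of low calls uses their device of packing points together with their normals, and the minimum in Lemma 2 is the Moreau envelope. We regard the case ε = 0 of Theorem 1 as part of this classical picture. Our contribution is the tight dependence on ε.

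Daskalakis, Diakonikolas, and Yannakakis (2016) analyse the Chord algorithm, a two-objective relative of OLS. For values in a fixed positive range, they show that it makes at most $O(\log(1/\delta)/\log\log(1/\delta))$ times as many calls as the instance requires. They assume a solver that is exact or can be made as accurate as needed. Theorem 3 shows that the corresponding ratio for AOLS is polynomial in $1/\delta$ when the solver's accuracy is fixed.

For solvers of fixed accuracy, Helfrich et al. (2022), Helfrich, Ruzika, and Thielen (2024), and Nemesch et al. (2025; 2026) come within a factor $1+\delta$ of the solver's guarantee using polynomially many calls, in settings more general than ours. The algorithm of Nemesch et al. (2026), applied to the weight simplex and started at an extremum, is a corner method. Theorem 4 therefore also gives a lower bound for it.

Removing a ball one cap at a time is the idea behind Nemirovski's example of slow convergence for Kelley's cutting-plane method (Nemirovski 1994; see also Nesterov 2004). That example relies on unfavourable choices among tied minimisers. In our construction, the priority rule itself forces the floor to stay round. Algorithm 1 borrows centroid queries from Levin (1965) and Newman (1965). Its analysis adapts the pairing of small regions with large polar regions used by Arya, da Fonseca, and Mount (2012).

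## 6 Conclusions and Future Work

AOLS inherits the approximation guarantee of its solver, but it does not inherit the convergence rate of OLS. For fixed $d$, normalised values and ε ≤ 1/2, we showed that its published priority rule needs $\Theta(\sqrt{\epsilon+\delta}\,\delta^{-d/2})$ calls in the worst case. Among methods that obtain their policies from the solver, this can be improved by a factor $\Theta(\sqrt{1+\epsilon/\delta})$ and by no more. AOLS is thus worst-case optimal, up to constants, as long as the user accepts an extra error comparable to that of the solver.

For two objectives, the improvement requires calls away from the corner weights. For three or more, our lower bound covers only the published priority. It remains open whether another rule over the corner weights, such as one based on relative improvement, attains the optimal rate there.

Finally, our solver is adversarial. It would be useful to know how often practical planners such as UCT* return nearly optimal policies with exaggerated trade-offs, and whether a simple statistical assumption on their errors restores the optimal rate.
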